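# Feature Learning for Tasks with Few Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Features learnt without labels are meant to serve tasks that are not yet known. Van Rooyen and Williamson showed that a feature map serves every smooth task exactly when the instance can be reconstructed from it. However, the task that forces reconstruction has one label for every instance. We determine what their characterization becomes when tasks have at most $k$ labels. Serving these tasks still forces reconstruction, up to a factor of order $\sqrt{1+n/k}$ in $\mathbb R^n$ and $1+n/\log k$ in metric spaces of doubling dimension $n$. Both orders are optimal for all $n$ and $k$. We also give an exact characterization for each $k$. For Gaussian data we find, up to universal constants, the best performance attainable at each information rate.

## 1 Introduction

A learnt representation is usually judged on classification problems with a modest number of classes. It is often trained on a far more demanding problem, that of reproducing its input.

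$$
\text{instance}\longrightarrow\boxed{\text{Feature Map}}\longrightarrow
\begin{cases}\boxed{\text{Decoder}}\longrightarrow\text{reconstruction}\\[4pt]
\boxed{\text{Predictor}}\longrightarrow\text{forecast of one of }k\text{ labels}\end{cases}
$$

The main theorem of van Rooyen and Williamson [23] ties the two branches together: the worst loss of performance over all smooth tasks equals the reconstruction error. Their proof that reconstruction is *necessary* takes the label to be the instance itself. It therefore leaves open whether features that are good for all binary tasks, or all thousand-class tasks, need reconstruct anything. The same authors propose the study of restricted families of tasks at the end of [22].

Other work restricts the problem in different ways. The classical comparison of experiments bounds the number of actions [20], and van Rooyen [21] has recently constrained the decision rules. Dubois et al. [5] treat tasks with a known invariance. Soltanalian [19] obtains rate bounds assuming that a finite family of tasks jointly controls the geometry. Information-theoretic bounds for a given joint distribution appear in [8, 18]. To our knowledge, the dependence of the characterization in [23] on the number of labels has not been determined.

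Here we determine it. Our main result (theorem 2) derives reconstruction from tasks with only $k$ labels, with the best possible dependence on $k$ and on the dimension. It holds for every data distribution and every feature map. We then show that $k$-label tasks correspond exactly to low rank reconstruction problems, and we sharpen the *sufficiency* half of [23] when posteriors are concentrated. Lastly we work out the resulting rate-distortion theory for Gaussian data.

## 2 Notation and Preliminaries

We follow the notation of [23]. The instance space $(X,d)$ is a complete separable metric space with at least two points, and the marginal $P_X$ has a finite first moment. A *feature map* is a Markov kernel $P_{Z|X}$, with posteriors $P_{X|z}$. Balls $B(x,r)$ are closed. The space has *doubling dimension* at most $n$ if each ball is covered by $2^n$ balls of half its radius.

Logarithms are natural unless a base is shown. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. As a subscript, $c$ indexes coordinates.

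A *task* consists of a label space $Y$, a kernel $P_{Y|X}$, an action space $A$, a bounded loss $L:Y\times A\to\mathbb R_+$, and a measurable rule $f$ that picks a Bayes act $f(x)$ for each $P_{Y|x}$. Labels and features are independent given the instance. Writing $\underline R_L$ for the minimum risk, the *feature gap* and the *reconstruction regret* are

$$
\Delta\underline R_L=\underline R_L(P_{ZY})-\underline R_L(P_{XY}),\qquad
D_{\mathrm r}(x,a)=\mathbb E_{y\sim P_{Y|x}}\big[L(y,f(a))-L(y,f(x))\big],
$$

where $x,a\in X$. For $\lambda>0$, call the task *$\lambda$-smooth* if $D_{\mathrm r}\le\lambda d$ everywhere.

**Definition.** The *$k$-label gap* $\Gamma_k$ of a feature map is the least $\epsilon$ such that $\Delta\underline R_L\le\epsilon\lambda$ for all $\lambda$ and all $\lambda$-smooth tasks with $|Y|\le k$.

For $D:X\times X\to\mathbb R_+$, put $\rho_D=\inf_g\mathbb E\,D(x,g(z))$, the infimum being over measurable $g:Z\to X$. The *reconstruction error* is $\rho=\rho_d$. Randomized decoders do no better. The result we improve, called theorem 5 in [23], can be stated as follows.

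**Theorem 1 (van Rooyen and Williamson [23]).** *The reconstruction error $\rho$ is the least $\epsilon$ such that $\Delta\underline R_L\le\epsilon\lambda$ for all $\lambda$-smooth tasks, when arbitrary label spaces and unbounded losses are admitted.*

In particular $\Gamma_k\le\rho$. Theorem 1 gives no inequality in the other direction when $k<|X|$.

## 3 Unsupervised Feature Learning with Few Labels

Let $K_k(X)$ be the smallest constant such that

$$
\Gamma_k\ \le\ \rho\ \le\ K_k(X)\,\Gamma_k
$$

for *all* marginals and *all* feature maps on $X$. Features that lose at most $\epsilon\lambda$ on every $\lambda$-smooth task with $k$ labels then have reconstruction error at most $K_k(X)\epsilon$.

**Theorem 2.** *For all integers $n\ge1$ and $k,N\ge2$ the following hold.*

*(a) If $X=\mathbb R^n$ with the Euclidean or the $\ell_1$ metric, then*
$$K_k(X)\asymp\sqrt{1+n/k}.$$
*The upper bound holds even if tasks are restricted to Brier loss.*

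*(b) Over spaces of doubling dimension at most $n$, and over spaces with at most $N$ points,*
$$
\sup_{\dim X\le n}K_k(X)\asymp1+\frac n{\log k},\qquad
\sup_{|X|\le N}K_k(X)\asymp1+\frac{\log N}{\log k}.
$$

*(c) If $X$ is bounded with doubling dimension at most $n$, $0<\delta\le\frac12$, and $k\ge\delta^{-Cn}$, then $K_k(X)\le1+\delta$.*

All proofs are in the additional material. In fixed dimension, *binary* tasks already force reconstruction up to a constant. For a constant independent of the dimension, order $n$ labels are necessary and sufficient in Euclidean space, while general spaces need exponentially many. Letting $\delta\to0$ in (c) recovers the equality in theorem 1 for bounded doubling spaces.

None of the bounds depends on the diameter of $X$ or on the size of $\rho$. This is the main difficulty in the proof. A feature map may make rare large errors and frequent small ones, and a single task must detect errors at all of these scales using the same $k$ labels.

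The orders in theorem 2 have relatives in metric geometry. The ratio $\log N/\log k$ governs embeddings of $N$ points into $k$-dimensional normed spaces [11, 14, 16], and $\sqrt{k/n}$ is the scale in Gromov's waist theorem [7]. Those results do not apply directly. A regret need not be continuous or satisfy a triangle inequality, and a lower bound on a feature gap must survive minimization over actions.

### 3.1 Link to Low Rank Reconstruction

For each $k$ there is also a characterization that loses no constant.

**Definition.** A function $D$ on $X\times X$ has *width* at most $m$ if
$$D(x,a)=\alpha(x)+\beta(a)+\langle u(x),v(a)\rangle$$
for bounded measurable $\alpha,\beta:X\to\mathbb R$ and $u,v:X\to\mathbb R^m$. It has *rank* at most $m$ if one can take $\alpha=\beta=0$.

Thus width $\le$ rank $\le$ width $+\,2$. Rank is subadditive under sums and submultiplicative under pointwise products.

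**Theorem 3.** *For every feature map and every $k\ge2$,*
$$\Gamma_k=\sup\{\rho_D:\ 0\le D\le d,\ D\text{ has width at most }k-1\}.$$

Features are therefore good for $k$-label tasks exactly when they reconstruct well under every distortion of width $k-1$ lying below the metric. If $|X|\le k$, the metric is itself such a distortion and we return to theorem 1.

### 3.2 Link to Concentration of Measure

Theorem 1 bounds the feature gap by the typical *radius* of the posterior. With few labels, it is enough that Lipschitz functions fluctuate little under the posterior. For a distribution $\mu$ on $X$ with finite first moment, let
$$\omega_p(\mu)=\sup\big\{\|\varphi-\mathbb E_\mu\varphi\|_{L_p(\mu)}:\ \varphi:X\to\mathbb R\text{ is 1-Lipschitz}\big\}.$$

**Theorem 4.** *If $\bar\omega$ is measurable and $\omega_{k+1}(P_{X|z})\le\bar\omega(z)$ almost surely, then $\Gamma_k\le84\,\mathbb E\,\bar\omega(z)$.*

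A Gaussian on Euclidean space whose covariance has largest eigenvalue $\nu$ satisfies $\omega_p\le C\sqrt{p\nu}$ [13]. For such posteriors the bound is free of the dimension, whereas $\rho$ can be of order $\sqrt{n\nu}$.

### 3.3 Rate Distortion Theory

For Gaussian data we can evaluate the $k$-label gap, and also optimize it over all feature maps, including nonlinear ones. Eigenvalues are listed in decreasing order and padded with zeros.

**Theorem 5.** *Let $X=\mathbb R^n$ be Euclidean, and let $P_X$ be Gaussian with covariance eigenvalues $\sigma_1\ge\dots\ge\sigma_n>0$. Let $k\ge2$.*

*(a) If $(x,z)$ is jointly Gaussian and the posterior covariance has eigenvalues $\nu_i$, then*
$$\Gamma_k\asymp\sqrt{\nu_1+\dots+\nu_k}.$$

*(b) Given $I_0\ge0$, let $\theta\in(0,\sigma_1]$ solve $\frac12\sum_{i\le n}\log_+(\sigma_i/\theta)=I_0$. Then*
$$\inf_{P_{Z|X}:\,I(X;Z)\le I_0}\Gamma_k\ \asymp\ \Big(\sum_{i\le k}\min(\sigma_i,\theta)\Big)^{1/2}.$$

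Taking $k>n$ and using theorem 2(a) gives the same formulas for $\rho$, with sums over all eigenvalues. Reconstruction pays for the whole residual spectrum, while $k$-label tasks pay only for its top $k$ terms. The classical reverse water-filling channel [4] attains the order in (b) for every $k$ at once.

## 4 Illustrations

Three examples show how the restriction on labels behaves.

**Principal Components.** Take Gaussian data with $\sigma_i=1/i$ and keep the first $m$ principal components, where $k\le m\le n/2$. Theorem 5 gives $\rho\asymp\sqrt{\log(n/m)}$ and $\Gamma_k\asymp\sqrt{k/m}$. Hence order $k/\epsilon^2$ components give $\Gamma_k\le\epsilon$, although their reconstruction error diverges with $n$.

**Few Labels versus Few Actions.** Theorem 2 has no analogue for a bounded number of *actions*, even on an interval. Let $x$ be uniform on $[0,1]$. Draw $j\in\{1,\dots,J\}$ independently with probability $2^j/\Omega$, where $\Omega=\sum_j2^j$. Report the dyadic interval of length $2^{-j}$ that contains $x$. Then $\rho=J/(4\Omega)$.

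Consider a 1-smooth task with $k$ actions, and let $g_b(x)$ be the regret of action $b$ at $x$. Playing the Bayes act of the interval's midpoint incurs regret at most $2^{-j}$. Therefore
$$
\Delta\underline R_L\le\frac1\Omega\,\mathbb E\sum_b\sum_j2^jg_b(x)\,\mathbb 1\big(g_b(x)\le2^{-j}\big)\le\frac{2k}\Omega=\frac{8k}J\,\rho .
$$
Since $J$ is arbitrary, these tasks do not control $\rho$. Binary probability estimation does, by theorem 2(a).

**Brier Loss versus General Losses.** Let $P_X$ be uniform on a bounded degree regular expander with $N$ vertices, and let the feature be constant. In a $\lambda$-smooth Brier task, the label distributions at adjacent vertices have squared distance at most $\lambda$. The gap is the variance of these distributions, which the spectral gap bounds by $C\lambda$ for any number of labels. In contrast, $\rho\ge c\log N$, so theorem 2(b) gives $\Gamma_k\ge c\log k$ for $k\le N$. Part (b) thus needs losses other than the one used in part (a).

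## 5 Conclusion

The equivalence between generic features and reconstruction survives a bound on the number of labels, and we have found the order of its cost in Euclidean, doubling and finite spaces. When there are few labels relative to the dimension, good features can be much cheaper than good reconstructions. As in [23], these statements concern Bayes risks measured relative to the smoothness $\lambda$. We have not optimized the universal constants or addressed learning from finite samples.

## 6 Additional Material

### 6.1 Background on Posterior Pairs and Brier Loss

If $D=d$, or if $D\ge0$ has finite rank, then
$$\rho_D=\mathbb E_z\inf_{a\in X}\mathbb E[D(x,a)\mid z].\tag{1}$$
Indeed, the inner infimum can be restricted to a fixed countable set: one that is dense in $X$, or whose image under $v$ is dense in $v(X)$. Near minimizers can then be selected measurably.

In expectations, $x'$ denotes a second draw from $P_{X|z}$, independent of $x$ given $z$. By (1),
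$$\rho\le\mathbb E\,d(x,x').\tag{2}$$

Brier loss is $L(y,q)=\|\delta_y-q\|_2^2$ for $q\in\mathcal P(Y)$. Its regret is the squared Euclidean distance. The second part of the next lemma uses a randomized Weierstrass function, a classical way of embedding the square root of the metric on the line (compare [2]).

**Lemma 6.** *Tasks with Brier loss give the following bounds.*

*(i) If $F:X\to\mathbb R^{k-1}$ is bounded and $\|F(x)-F(a)\|_2^2\le d(x,a)$ for all $x,a$, then $\Gamma_k\ge\frac12\mathbb E\|F(x)-F(x')\|_2^2$.*

*(ii) If $\phi:X\to\ell_1^{k-1}$ is 1-Lipschitz, then $\Gamma_k\ge10^{-3}\,\mathbb E\|\phi(x)-\phi(x')\|_1$.*

*Proof.* (i) Let $\iota$ be a linear isometry from $\mathbb R^{k-1}$ onto the vectors in $\mathbb R^k$ with sum zero. For small $t>0$, the vector $P_{Y|x}=\frac1k\mathbf 1+t\,\iota F(x)$ is a distribution for every $x$. The resulting Brier task is $t^2$-smooth. Its gap is
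$$t^2\,\mathbb E\|F(x)-\mathbb E[F(x)\mid z]\|_2^2=\tfrac12t^2\,\mathbb E\|F(x)-F(x')\|_2^2.$$

(ii) Let $r$ range over a finite set of integer powers of two. With independent uniform phases $\vartheta_r$, put $W(t)=\sum_r\sqrt r\cos(t/r+\vartheta_r)$. For $\delta=|t-t'|>0$,
$$|W(t)-W(t')|\le\sum_{r\le\delta/2}2\sqrt r+\sum_{r>\delta/2}\frac\delta{\sqrt r}\le10\sqrt\delta.$$
So (i) applies to $F=(W(\phi_i)/10)_i$ for every choice of phases. Averaging over the phases,
$$\mathbb E_\vartheta\,(W(t)-W(t'))^2=\sum_rr\big(1-\cos(\delta/r)\big).$$
This is at least $\delta/5$ once the set contains the power of two in $(\delta/2,\delta]$. Let the set increase to all powers of two and use monotone convergence. ∎

In Euclidean space, take any orthonormal coordinates and a set $\mathcal I$ of at most $k-1$ indices. The map $\phi(x)=(w_ix_i)_{i\in\mathcal I}$ is 1-Lipschitz into $\ell_1$ whenever $\|w\|_2=1$. Optimizing over $w$ gives
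$$\Gamma_k\ge10^{-3}\Big(\sum_{i\in\mathcal I}\big(\mathbb E|x_i-x_i'|\big)^2\Big)^{1/2}.\tag{3}$$

### 6.2 Background on Sums over Scales

Assouad [2] observed that widely separated scales can share coordinates. We need a bilinear form of this idea.

**Lemma 7.** *Let $S\subset(0,\infty)$ be bounded, with any two of its elements differing by a factor of at least $Q\ge4$. For $s\in S$, let $h_s$ and $p_s$ be $(\Lambda/s)$-Lipschitz maps from a metric space into the unit balls of $\ell_\infty^m$ and $\ell_1^m$ respectively. There is a function $G$ of rank at most $2m+2$ such that, for all points $u,v$ at distance $t$,*
$$\Big|G(u,v)-\sum_{s\in S}s\,\langle h_s(u)-h_s(v),\,p_s(u)-p_s(v)\rangle\Big|\le48\Lambda Q^{-1/4}\,t.$$

*Proof.* The sums $\bar h=\sum_s\sqrt s\,h_s$ and $\bar p=\sum_s\sqrt s\,p_s$ converge uniformly. Put $G(u,v)=\langle\bar h(u)-\bar h(v),\bar p(u)-\bar p(v)\rangle$. Expanding the product shows that its rank is at most $2m+2$.

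For $t>0$, let $s_*=\Lambda t/2$ and $e_s=\min(\sqrt{s/s_*},\sqrt{s_*/s})$. The increments of $\sqrt s\,h_s$ and $\sqrt s\,p_s$ have norm at most
$$\min(2\sqrt s,\ \Lambda t/\sqrt s)=\sqrt{2\Lambda t}\;e_s.$$
The error is therefore at most $2\Lambda t\sum_{s\ne s'}e_se_{s'}$. All $e_s$ are at most 1, and at most one exceeds $Q^{-1/4}$. The others are dominated by two geometric series and sum to at most $4Q^{-1/4}$. Hence
$$\sum_{s\ne s'}e_se_{s'}\le8Q^{-1/4}+16Q^{-1/2}\le24Q^{-1/4}.\qquad∎$$

### 6.3 Background on Random Partitions

The next lemma colours the random partition of Calinescu, Karloff and Rabani [3], and the analysis telescopes ball sizes as in [15]. That doubling spaces have partitions in which small balls meet few clusters is known [6]. We prove the form that we use.

**Lemma 8.** *Let $X$ have doubling dimension at most $n$. Let $m\ge16$, $T=\lceil64n/\log_2m\rceil$ and $r>0$. There is a random map $w:X\to[0,1]^m$ with the following properties.*

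1. *It is always $(1/r)$-Lipschitz into $\ell_\infty^m$, and $\max_cw_c(x)=1$ for every $x$.*
2. *If $d(x,x')\ge9Tr$, then $w(x)$ and $w(x')$ have disjoint supports with probability at least $\frac12$.*

*Proof.* Put $\ell=2Tr$, and let $\mathcal N$ be a maximal set of centres with pairwise distances greater than $\ell$. Write $n_x(t)=|\mathcal N\cap B(x,t)|$. Maximality and doubling give $1\le n_x(\ell)\le n_x(2\ell)\le4^n$.

Draw $i$ uniformly from $\{1,\dots,T\}$ and put $R=\ell+(2i-1)r$. Independently, give each centre a uniform priority in $[0,1]$ and a uniform colour in $\{1,\dots,m\}$. Each point of $X$ takes the colour of the centre of highest priority within distance $R$. Let $X_c$ be the colour classes, and set
$$w_c(x)=(1-d(x,X_c)/r)_+,$$
with $d(x,\emptyset)=\infty$. Property 1 is immediate. Locally $w$ depends on finitely many discrete choices, so it is jointly measurable in $x$ and the randomness.

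Call a centre a *candidate for $x$* if it lies in $B(x,R+r)$ and outranks all other centres in $B(x,R-r)$. Every colour in the support of $w(x)$ is the colour of a candidate. Given $R$, the expected number of candidates is at most
$$\zeta_x=n_x(R+r)/n_x(R-r).$$
Telescoping over $i$ gives $\mathbb E\log_2\zeta_x\le2n/T$. By Markov's inequality, $\zeta_x>m^{1/4}$ has probability at most $\frac18$.

If $d(x,x')\ge9Tr>4\ell$, the balls $B(x,2\ell)$ and $B(x',2\ell)$ are disjoint. Given $R$, the two candidate sets are then disjoint and independent, so they share a colour with probability at most $\zeta_x\zeta_{x'}/m$. The total failure probability is at most $\frac18+\frac18+m^{-1/2}\le\frac12$. ∎

### 6.4 Proofs for the Theorems in the Main Text

We begin with theorems 3 and 4, which the other proofs use.

#### 6.4.1 Proof of Theorem 3

Take a $\lambda$-smooth task with $Y=\{1,\dots,k\}$, adding labels of probability zero if necessary. Eliminating the last label probability gives
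$$
D_{\mathrm r}(x,a)=L(k,f(a))-\mathbb E_{y\sim P_{Y|x}}L(y,f(x))+\sum_{y<k}P_{Y|x}(y)\big[L(y,f(a))-L(k,f(a))\big].
$$
So $D=D_{\mathrm r}/\lambda$ has width at most $k-1$ and satisfies $0\le D\le d$. As in [23], for any decoder $g$ the rule $f\circ g$ has excess risk $\mathbb E\,D_{\mathrm r}(x,g(z))$. Hence $\Delta\underline R_L\le\lambda\rho_D$.

Conversely, let $D=\alpha+\beta+\langle u,v\rangle$ have width at most $k-1$, with $0\le D\le d$. Rescale and translate $u$, compensating in $v$ and $\beta$, so that $u_i\ge0$ and $\sum_iu_i\le1$. Take $A=X$ and define
$$P_{Y|x}=\Big(u_1(x),\dots,u_{k-1}(x),\,1-\sum_iu_i(x)\Big),\qquad L(y,a)=v_y(a)+\beta(a)+b.$$
Here $v_k=0$, and the constant $b$ makes $L$ nonnegative.

The conditional risk of $a$ at $x$ is $D(x,a)-\alpha(x)+b$. Since $D\ge0$ and $D(x,x)=0$, the rule $f(x)=x$ is Bayes and $D_{\mathrm r}=D$. The task is 1-smooth and its gap is $\rho_D$. ∎

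Every $D$ constructed below has the property that $D(x,a)=0$ implies $D(\cdot,a)=D(\cdot,x)$. The way ties between Bayes acts are broken therefore plays no part in theorem 2.

#### 6.4.2 Proof of Theorem 4

We prove a slightly stronger statement for use in theorem 5. The bound on $U$ in its proof is a standard net argument; see [12] for sharper estimates of this kind.

**Lemma 9.** *Let $\mu$ have a finite first moment. If $D$ has rank at most $r$ and $0\le D\le b+d$ for a constant $b\ge0$, then*
$$\inf_a\mathbb E_{x\sim\mu}D(x,a)\le2b+84\,\omega_r(\mu).$$

*Proof.* Call the infimum $V$, and assume that $V>0$ and $\omega_r(\mu)<\infty$. Write $D(x,a)=\langle u(x),v(a)\rangle$ and define the seminorm $\|\xi\|=\|\langle u(\cdot),\xi\rangle\|_{L_r(\mu)}$ on $\mathbb R^r$. Almost every $u(x)$ annihilates its kernel. We may therefore pass to the quotient, a normed space of dimension at most $r$. For every $a$ we have $\|v(a)\|\ge V$.

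The unit sphere of this space has an $\eta$-net of size at most $(1+2/\eta)^r$. Let $U(x)=\sup_{\|\xi\|\le1}|\langle u(x),\xi\rangle|$. This is at most twice the maximum over a $\frac12$-net, so
$$\|U\|_{L_r(\mu)}\le2\,(5^r)^{1/r}=10.$$

Using a $\frac1{20}$-net, choose a unit vector $\xi_0$ for which the set
$$S=\Big\{a:\ \Big\|\frac{v(a)}{\|v(a)\|}-\xi_0\Big\|\le\frac1{20}\Big\}$$
has $\mu(S)\ge41^{-r}$. For almost every $x$ and all $a\in S$,
$$|\langle u(x),\xi_0\rangle|\le\frac{b+d(x,a)}V+\frac{U(x)}{20}.$$
Take the infimum over $a\in S$ and then the $L_r(\mu)$ norm. With $\varphi=d(\cdot,S)$, this gives
$$1\le\frac{b+\|\varphi\|_{L_r(\mu)}}V+\frac12.$$

The function $\varphi$ is 1-Lipschitz and vanishes on $S$, so $\mu(S)^{1/r}\,\mathbb E_\mu\varphi\le\omega_r(\mu)$. Thus $\|\varphi\|_{L_r(\mu)}\le42\,\omega_r(\mu)$, and the claim follows. ∎

A function of width at most $k-1$ has rank at most $k+1$. Applying lemma 9 with $b=0$ to each posterior, and then (1) and theorem 3, proves theorem 4. ∎

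#### 6.4.3 Proof of Theorem 2(a)

*Upper bound.* Put $m=\min(k-1,n)$, so that $n/m\le2(1+n/k)$. By lemma 6(ii) and (2), it suffices to find a random linear map $\phi$ into $\ell_1^m$ that always has norm at most 1 and satisfies $\mathbb E\|\phi(\xi)\|_1\ge c\sqrt{m/n}\,\|\xi\|$ for every $\xi$.

For the Euclidean metric, take $\phi(\xi)=m^{-1/2}(\langle e_i,\xi\rangle)_{i\le m}$ with a uniformly random orthonormal frame $(e_i)$. Its norm is at most 1 by Cauchy–Schwarz, and $\mathbb E|\langle e_i,\xi\rangle|\ge\sqrt{2/(\pi n)}\,\|\xi\|_2$.

For the $\ell_1$ metric, split the coordinates into $m$ blocks of size at most $2n/m$. Let $\phi$ sum the coordinates in each block with independent random signs. Its norm is at most 1. By Khintchine's inequality, the restriction $\xi'$ of $\xi$ to a block contributes at least $c\|\xi'\|_2\ge c\sqrt{m/(2n)}\,\|\xi'\|_1$ in expectation.

*Lower bound.* Let $P_X$ be standard Gaussian and let the feature be constant. For the Euclidean metric, $\rho\ge\sqrt{2n/\pi}$, while theorem 4 gives $\Gamma_k\le C\sqrt k$. For the $\ell_1$ metric, $\rho=n\sqrt{2/\pi}$. A function that is 1-Lipschitz for $\ell_1$ is $\sqrt n$-Lipschitz for $\ell_2$, so theorem 4 gives $\Gamma_k\le C\sqrt{nk}$. In both cases $K_k(X)\ge\max(1,c\sqrt{n/k})$. ∎

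#### 6.4.4 Proof of Theorem 2(b): Upper Bound

A space with $N$ points has doubling dimension at most $\log_2N$, so it suffices to treat doubling spaces. We store the maps of lemma 8, one for each scale, in a bounded number of coordinates. We then read them back with a function of low rank.

Fix $m\ge16$, take $T$ from lemma 8, and put $\Lambda=8\log m$. Let $Q=2^q$ be the least power of two with
$$48\Lambda Q^{-1/4}\le m^{-1/2}.$$
Then $q\le C\log m$ and $Q\ge\max(16m,\Lambda)$.

Let $\mathcal S$ be a finite set of consecutive integer powers of two. Split it into at most $q$ *classes* according to the exponent modulo $q$. Independently for each $s\in\mathcal S$, draw a map $w^s$ from lemma 8 with $r=s^2$, and an independent shift $\xi_s$ uniform on $[0,2]$.

**Step 1: encoding.** Let $\operatorname{rd}:\mathbb R\to\mathbb R$ equal $2i$ on each *flat interval* $[2i-1+\frac1{8m},\,2i+1-\frac1{8m}]$, $i\in\mathbb Z$, and interpolate linearly between these intervals. It is $8m$-Lipschitz, and $|\operatorname{rd}(t)-t|\le1$.

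Within one class, proceed from the largest scale to the smallest. Define, coordinatewise,
$$\Psi_s(x)=s\Big[\operatorname{rd}\big(\Psi_{Qs}(x)/s+\xi_s\big)-\xi_s+w^s(x)\Big]\in\mathbb R^m,$$
with $\Psi_{Qs}=0$ at the largest scale. Let $\Psi$ be the last map obtained. It is bounded.

The $\ell_\infty$ Lipschitz constants satisfy $\operatorname{Lip}(\Psi_s)\le8m\operatorname{Lip}(\Psi_{Qs})+1/s$. Also $\|\Psi_s-\Psi_{Qs}\|_\infty\le2s$ pointwise. By induction and a geometric sum,
$$\operatorname{Lip}(\Psi_s)\le2/s,\qquad\|\Psi-\Psi_{Qs}\|_\infty\le4s,\qquad\|\Psi-\Psi_s\|_\infty\le4s/Q.\tag{4}$$

Suppose that $t=d(x,a)>0$. Let $s$ be the smallest scale in the class with $s^2>t$, and $s'$ the largest with $s'^2\le t$. By (4),
$$\|\Psi(x)-\Psi(a)\|_\infty\le2t/s+8s',$$
where a term is omitted if its scale does not exist. Different classes use different scales. Summing over powers of two therefore gives
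$$\sum_{\text{classes}}\|\Psi(x)-\Psi(a)\|_\infty^2\le8\sum_{s^2>t}\frac{t^2}{s^2}+128\sum_{s^2\le t}s^2\le182\,d(x,a).\tag{5}$$

**Step 2: decoding.** Define $h_s:\mathbb R^m\to[0,1]^m$ by
$$h_s(u)_c=\operatorname{dist}(u_c/s+\xi_s,\,2\mathbb Z).$$
It is $(1/s)$-Lipschitz in $\ell_\infty$. For distinct points $x,x'$, let $s=s(x,x')$ be the power of two with
$$\frac{d(x,x')}{36T}<s^2\le\frac{d(x,x')}{9T}.$$
If $s\in\mathcal S$, let $\mathcal E(x,x')$ be the event that

- $w^s(x)$ and $w^s(x')$ have disjoint supports, and
- all coordinates of $\Psi_{Qs}(x)/s+\xi_s$ and $\Psi_{Qs}(x')/s+\xi_s$ lie in flat intervals.

If $s\notin\mathcal S$ or $x=x'$, let the event be empty.

The shift $\xi_s$ is independent of $\Psi_{Qs}$, so each of these $2m$ coordinates misses the flat intervals with probability $\frac1{8m}$. With lemma 8, this gives
$$\mathbb P\big(\mathcal E(x,x')\big)\ge\tfrac14\quad\text{whenever }s(x,x')\in\mathcal S.\tag{6}$$
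On this event $h_s(\Psi_s(x))=w^s(x)$, and likewise for $x'$. For the class containing $s$, (4) then yields
$$\|h_s(\Psi(x))-w^s(x)\|_\infty\le4/Q,\qquad\|h_s(\Psi(x'))-w^s(x')\|_\infty\le4/Q.\tag{7}$$

**Step 3: a distortion of low rank.** Consider the convex function $\Phi(w)=\Lambda^{-1}\log\sum_ce^{\Lambda w_c}$. It satisfies
$$\max_cw_c\le\Phi(w)\le\max_cw_c+\tfrac18.$$
Its gradient is a probability vector, and its Hessian is $\Lambda$ times the covariance form of that vector. Hence $\nabla\Phi$ is $\Lambda$-Lipschitz from $\ell_\infty$ to $\ell_1$. Put $p_s=\nabla\Phi\circ h_s$ and
$$b_s(u,v)=s\,\langle h_s(u)-h_s(v),\,p_s(u)-p_s(v)\rangle.$$

Convexity gives $b_s\ge0$. Writing $t=\|u-v\|_\infty$, we also have $b_s\le\min(2s,\,2t,\,\Lambda t^2/s)$. Within one class, the scales $s\le t$ contribute at most $4t$ in total, and the scales $s\ge\Lambda t$ at most $2t$. At most one scale lies between, since $Q\ge\Lambda$. So $\sum_sb_s\le8t$ over a class.

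Lemma 7 provides $G$ of rank at most $2m+2$ with $|G-\sum_sb_s|\le t/\sqrt m$. Set
$$\kappa(u,v)=G(u,v)^2+\|u-v\|_2^2/m.$$
Since $|G|\le9t$ and $0\le b_s\le|G|+t/\sqrt m$, we have, for every $s$ in the class,
$$\tfrac12\,b_s(u,v)^2\le\kappa(u,v)\le82\,\|u-v\|_\infty^2.\tag{8}$$
Each class has its own $\kappa$ and $\Psi$. Define
$$D(x,a)=\frac1{15000}\sum_{\text{classes}}\kappa(\Psi(x),\Psi(a)).$$
By (5) and (8), $0\le D\le d$ for every outcome of the randomness. The rank of $D$ is at most
$$q\big((2m+2)^2+m+2\big)\le Cm^2\log m,$$
whatever the size of $\mathcal S$.

**Step 4: no action suits both points.** Suppose that $\mathcal E(x,x')$ holds, and let $a\in X$ be arbitrary. In the class containing $s=s(x,x')$, write $w,w',w''$ for the values of $h_s\circ\Psi$ at $x,x',a$. By convexity,
$$s^{-1}b_s(\Psi(x),\Psi(a))\ge\Phi(w)-\Phi(w'')-\langle\nabla\Phi(w''),w-w''\rangle,$$
and likewise for $x'$. Add the two inequalities and use convexity again:
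$$s^{-1}\big[b_s(\Psi(x),\Psi(a))+b_s(\Psi(x'),\Psi(a))\big]\ge\Phi(w)+\Phi(w')-2\Phi\Big(\frac{w+w'}2\Big).$$

By (7), both $\Phi(w)$ and $\Phi(w')$ are at least $1-4/Q$. By (7) and the disjointness of the supports, $\Phi(\frac{w+w'}2)\le\frac12+\frac4Q+\frac18$. The right side is thus at least $\frac34-\frac{16}Q\ge\frac12$. Now (8) gives
$$D(x,a)+D(x',a)\ge\frac{s^2}{16\cdot15000}\ge\frac{c\,d(x,x')}T\qquad\text{for all }a\in X.\tag{9}$$

**Step 5: averaging.** Let $m=\lfloor k^{1/3}\rfloor$. There is a universal $k_0$ such that, for $k\ge k_0$, we have $m\ge16$ and $D$ has rank at most $k-1$.

Let $(x,x')$ now be the posterior pair. Since $(x,z)$ and $(x',z)$ have the same law, every decoder $g$ satisfies
$$\mathbb E\,D(x,g(z))=\tfrac12\,\mathbb E\big[D(x,g(z))+D(x',g(z))\big].$$
For each outcome of the construction, theorem 3 and (9) therefore give
$$\Gamma_k\ge\rho_D\ge\frac cT\,\mathbb E\big[d(x,x')\,\mathbb 1_{\mathcal E(x,x')}\big].\tag{10}$$
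Average over the construction using (6), and let $\mathcal S$ increase to all powers of two. By (2), $\Gamma_k\ge c\rho/T$. Finally, $T\le C(1+n/\log k)$.

For $2\le k<k_0$, take $m=16$, so that $q$ is a universal constant and $T=16n$. On $\mathcal E(x,x')$, (7) and the Lipschitz bound on $h_s$ give $\|\Psi(x)-\Psi(x')\|_\infty\ge s/2$ in the relevant class. By (5), each of the at most $16q$ coordinate functions $\Psi_c/\sqrt{182}$ satisfies the hypothesis of lemma 6(i) with two labels. Summing the resulting inequalities bounds $\Gamma_2$ below by the right side of (10), with another universal constant. The same averaging gives $\Gamma_k\ge\Gamma_2\ge c\rho/n$, as required. ∎

#### 6.4.5 Proof of Theorem 2(b): Lower Bound

We use expanders, as Naor [16] does for normed spaces. Since $D$ need not come from a norm, we argue through the rank of its entrywise powers, a device used in [1, 12].

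For every perfect square $N\ge4$ there is an 8-regular multigraph on $N$ vertices whose lazy random walk matrix $W$ satisfies $\|W-J\|_{\mathrm{op}}\le\gamma$. Here $\gamma<1$ is universal and $J$ has all entries $1/N$. This is the Margulis construction [10, Section 8].

Give the graph its path metric, the uniform marginal and a constant feature. A ball of radius $t$ has at most $9^t$ vertices, so $\rho\ge c\log N$.

Let $0\le D\le d$ have rank at most $r=k+1$. For integers $p\ge1$, put
$$M_p=\Big(N^{-2}\sum_{x,a}D(x,a)^p\Big)^{1/p}.$$
The entrywise power $D^{\circ p}$ has rank at most $r^p$ and Frobenius norm $NM_{2p}^p$. Its nuclear norm is therefore at most $r^{p/2}NM_{2p}^p$. A walk of $t$ steps moves a distance of at most $t$, so
$$M_p^p=\tfrac1N\langle W^t,D^{\circ p}\rangle+\tfrac1N\langle J-W^t,D^{\circ p}\rangle\le t^p+\gamma^tr^{p/2}M_{2p}^p.$$

Choose a positive integer $t_0\le C\log k$ with $\gamma^{t_0}\sqrt r\le\frac14$, and take $t=pt_0$. Then
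$$M_p\le pt_0+\tfrac14M_{2p}.$$
All $M_p$ are bounded by the diameter, so iterating gives $M_1\le t_0\sum_{j\ge0}2^j4^{-j}=2t_0$. Since $\rho_D\le M_1$, theorem 3 yields $\Gamma_k\le C\log k$.

Hence $K_k(X)\ge c\log N/\log k$. Use the largest perfect square not exceeding the permitted number of points, or not exceeding $2^n$ in the doubling case. The bound $K_k\ge1$ supplies the constant term and covers the remaining small cases. ∎

#### 6.4.6 Proof of Theorem 2(c)

We colour nets as in the near isometric embeddings of [9, 17], and combine the scales with lemma 7. Rescale so that the diameter is at most 1, and put $\eta=\delta/50$. For $s\in\{\frac12,\frac14,\dots\}$, let $g_s(t)=\min\{(t/s-1)_+,1\}$. Then $\sum_ss\,g_s(t)=t$ on $[0,1]$.

At scale $s$, take a maximal set with pairwise distances greater than $\eta s$. By doubling, it can be coloured greedily with $m\le\eta^{-Cn}$ colours so that distinct points of one colour are more than $3s/\eta$ apart. Use the same $m$ at all scales, and call the colour classes $\mathcal N_c$. Define
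$$h_s(x)_c=g_s(d(x,\mathcal N_c)),\qquad\tilde p_s(x)_c=\Big(2-\frac{d(x,\mathcal N_c)}{\eta s}\Big)_+,\qquad p_s=\frac{\tilde p_s}{\|\tilde p_s\|_1}.$$
Since $\|\tilde p_s\|_1\ge1$, the maps $h_s,p_s$ satisfy the hypotheses of lemma 7 with $\Lambda=2m/\eta$. Moreover, $p_s(a)_c>0$ only if some point of $\mathcal N_c$ lies within $2\eta s$ of $a$.

Let $t=d(x,a)$ and $e_s=\langle h_s(x),p_s(a)\rangle-g_s(t)$. There are three cases.

- If $s\ge2t$, both terms vanish. In particular $\langle h_s(x),p_s(x)\rangle=0$.
- If $\eta t\le s<2t$ and $p_s(a)_c>0$, the point of $\mathcal N_c$ near $a$ is within $3s/(2\eta)$ of $x$. It is therefore the nearest point of $\mathcal N_c$ to $x$, and $|d(x,\mathcal N_c)-t|\le2\eta s$. Hence $|e_s|\le2\eta$.
- If $s<\eta t$, then $|e_s|\le1$.

It follows that $\sum_ss|e_s|\le10\eta t$. Exchanging $x$ and $a$ and averaging the two estimates,
$$\Big|-\tfrac12\sum_ss\,\langle h_s(x)-h_s(a),\,p_s(x)-p_s(a)\rangle-t\Big|\le10\eta t.$$

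Choose an integer $2\le q\le C\log(\Lambda/\eta)$ with $48\Lambda q\,2^{-q/4}\le\eta$. Split the scales into $q$ classes by exponent modulo $q$, and apply lemma 7 to each class. The function $D_0=-\frac12\sum_{\text{classes}}G$ satisfies $|D_0-d|\le11\eta d$. Its rank is at most $q(2m+2)\le\delta^{-Cn}-1$, for a suitable universal $C$.

Thus $D=D_0/(1+11\eta)$ satisfies $(1-22\eta)d\le D\le d$. Theorem 3 gives $\Gamma_k\ge(1-22\eta)\rho\ge\rho/(1+\delta)$. ∎

#### 6.4.7 Proof of Theorem 5

Put $m=\min(k-1,n)$. For a decreasing nonnegative sequence that vanishes beyond index $n$, the first $m$ terms carry at least half the sum of the first $k$.

(a) In an eigenbasis of the posterior covariance, $\mathbb E|x_i-x_i'|=2\sqrt{\nu_i/\pi}$. The lower bound follows from (3) with $\mathcal I=\{1,\dots,m\}$.

If $k\ge n$, the upper bound is $\Gamma_k\le\rho\le(\sum_i\nu_i)^{1/2}$. Otherwise fix $z$ and centre the coordinates at the posterior mean. Write $x=(x^{(1)},x^{(2)})$, where $x^{(1)}$ holds the top $k$ coordinates. The two parts are independent given $z$. For $0\le D\le d$ of rank at most $k+1$, define
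$$\tilde D(x^{(2)},a)=\mathbb E_{x^{(1)}}D\big((x^{(1)},x^{(2)}),(0,a)\big).$$
This has rank at most $k+1$. It satisfies $0\le\tilde D\le b+\|x^{(2)}-a\|_2$, where $b=(\sum_{i\le k}\nu_i)^{1/2}$. Lemma 9 and Gaussian concentration give
$$\inf_a\mathbb E[D(x,a)\mid z]\le2b+C\sqrt{k\nu_{k+1}}\le Cb.$$
Now apply (1) and theorem 3.

(b) Work in an eigenbasis of the covariance of $P_X$, and put $\nu_i^*=\min(\sigma_i,\theta)$. For the upper bound, discard the coordinates with $\sigma_i\le\theta$. Observe each remaining coordinate in independent Gaussian noise, chosen so that its posterior variance is $\theta$. This channel has $I(X;Z)=I_0$, and (a) applies.

For the lower bound, take any feature map with $I(X;Z)\le I_0$ and put $I_i=I(x_i;z)$. The coordinates are independent, so $\sum_iI_i\le I_0$. Data processing and the Shannon lower bound for absolute error [4] give
$$I_i\ge I(x_i;x_i')\ge\tfrac12\log(2\pi e\sigma_i)-\log\big(2e\,\mathbb E|x_i-x_i'|\big).$$
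Thus $(\mathbb E|x_i-x_i'|)^2\ge c\,\tau_i$, where $\tau_i=\sigma_ie^{-2I_i}$.

Let $j$ be the number of eigenvalues above $\theta$. For every $i\le n$,
$$\tau_i-\nu_i^*\ge\nu_i^*\log(\tau_i/\nu_i^*)\ge\theta\log(\tau_i/\nu_i^*).$$
The second step is an equality for $i\le j$. For $i>j$ it holds because the logarithm is nonpositive and $\nu_i^*\le\theta$. Summing up to $t=\max(m,j)$,
$$\sum_{i\le t}(\tau_i-\nu_i^*)\ge2\theta\Big(I_0-\sum_{i\le t}I_i\Big)\ge0.$$

If $m\ge j$, take $\mathcal I=\{1,\dots,m\}$. If $m<j$, let $\mathcal I$ index the $m$ largest of $\tau_1,\dots,\tau_j$, whose sum is at least $m\theta$. In both cases $\sum_{i\in\mathcal I}\tau_i\ge\sum_{i\le m}\nu_i^*$, and (3) completes the proof. ∎
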